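# A Sharp Average-Case Lower Bound for Restricted Isometries of Highly Undersampled Unit-Norm Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Stojanovic measure the "average-case" quality of an $m\times n$ sampling matrix by U-statistics. One of these is the fraction of $k$-column submatrices with an extreme singular value beyond a threshold. They bound it from above for independently sampled columns.

This paper asks how small an arbitrary matrix can make that fraction. We assume real unit-norm columns, $k/m\to\gamma\in(0,1)$ and $n/m\to\infty$. For the largest singular value, no matrix improves on the Gaussian one, either in the typical value or in the exponential rate of the failing fraction. The same holds for the smallest singular value under a spectral-norm and a fourth-moment coherence condition. Both conditions follow from the statistical restricted isometry property (StRIP).

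For unit-norm columns and $n/k\to\infty$, this determines the number of measurements needed for StRIP up to a factor $1+o(1)$, for any fixed constant $\delta$ and any failing fraction down to $e^{-O(k)}$. For a fixed failing fraction the answer is $k/(\sqrt{1+\delta}-1)^2$.

## I. Introduction

Recovery guarantees in compressed sensing (CS) commonly require the $k$-column submatrices of the sampling matrix to be well conditioned. The restricted isometry property demands this of all of them, while StRIP permits a small fraction of exceptions. Sufficient conditions for such "average-case" behavior, applicable to deterministic matrices, are given in [2]–[4].

Lim and Stojanovic [1] observed that the exceptional fraction is a U-statistic of the columns. For independent columns they show that it concentrates about its mean. Their simulations give almost the same means for Gaussian, Bernoulli and uniform entries. Their $\ell_1$ and LASSO theorems use an *invertibility* condition $\sigma_{\min}>a_1$. For it they take $m\ge2k$ and $a_1\le0.29$, and bound the mean failing fraction by $\exp(-m(0.29-a_1)^2/c_1)$. They leave dependent columns for future work. This raises the question of whether dependent columns, or a deliberate design, could do better.

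The converse results we know for arbitrary matrices do not answer it. Sarvotham and Baraniuk [5] bound the "worst-case" restricted isometry ratio, which says little about the number of bad subsets. Haikin, Zamir and Gavish [6], [7] bound the first four moments of a random submatrix, and give evidence that the MANOVA law is extremal. Limit theorems for incoherent tight frames, such as [8], describe typical subsets only. Exact exponential rates are known for Gaussian matrices [9]–[11], and for the largest eigenvalue in several other models built from independent entries [12]–[14]. Recent work on the most extreme principal minors [15] also concerns particular random ensembles.

**Contributions**: For unit-norm columns with $k/m\to\gamma\in(0,1)$ and $n/m\to\infty$, we prove that the Gaussian large deviation rate limits every matrix (Theorem 1). The statement for $\sigma_{\max}$ needs no other hypothesis. The statement for $\sigma_{\min}$ needs a regularity condition, which StRIP implies. Normalized Gaussian matrices attain both bounds (Theorem 2). This gives the optimal measurement rate for StRIP (Theorem 3). It also identifies, for regular matrices, the best possible replacements for the constant $0.29$ and for the exponent in [1].

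The proof changes the law of the subset so as to create an outlying eigenvalue. This idea comes from the tilting method of Guionnet and Husson [12], and our use of a variance profile for the planted vector is modeled on [14]. Here the matrix has no randomness to tilt. We instead couple sums of randomly selected columns to Gaussian vectors, and then correlate those vectors.

**Note**: The results are asymptotic and do not cover $k/m\to0$. They concern the singular value kernels of [1], and not its projection kernels. We do not know whether regularity can be removed from the statement about $\sigma_{\min}$.

**Organization**: Section II gives definitions and quoted results. Section III states the lower bound and derives the measurement rate. Section IV proves the lower bound, with four supporting propositions proved in the Appendix. Section V concludes.

**Notation**: The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the trace norm. The identity matrix is $\mathbf I$, and $\mathrm{KL}$ is relative entropy. We put $\psi(x)=x-1-\log x$. Limits are taken as $m\to\infty$, and dependence on $m$ is suppressed. "W.h.p." means with probability tending to one.

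## II. Preliminaries

### A. U-statistics and StRIP

Let $\Phi$ be a real $m\times n$ matrix with columns $\phi_i$. Our standing assumptions are

$$\|\phi_i\|=1,\qquad k/m\to\gamma\in(0,1),\qquad n/m\to\infty.\tag{1}$$

For $S\subseteq\{1,\dots,n\}$, let $\Phi_S$ be the corresponding submatrix. Put $G_S=\Phi_S^T\Phi_S$ and $A_S=\Phi_S\Phi_S^T$. The two U-statistics of interest are

$$U^+(a)=\binom nk^{-1}\sum_{|S|=k}\mathbb 1\{\sigma^2_{\max}(\Phi_S)>a\},\qquad U^-(a)=\binom nk^{-1}\sum_{|S|=k}\mathbb 1\{\sigma^2_{\min}(\Phi_S)<a\}.$$

We say that $\Phi$ has $(k,\delta,u)$**-StRIP** if $(1-\delta)\mathbf I\preceq G_S\preceq(1+\delta)\mathbf I$ fails for at most a fraction $u$ of the size-$k$ subsets.

**Definition 1.** A sequence of matrices is **regular** if

$$\frac mn\|\Phi\|^2=O(1)\qquad\text{and}\qquad\frac m{n^2}\sum_{i,j}(\phi_i^T\phi_j)^4\to0.$$

Given (1) and the first condition, the second holds whenever the mutual coherence tends to zero. In particular, incoherent tight frames are regular.

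### B. Quoted results

Put $\lambda_\pm=(1\pm\sqrt\gamma)^2$. For $a\ge\lambda_+$ (upper sign) or $0<a\le\lambda_-$ (lower sign), define

$$I_\gamma(a)=\left|\int_{\lambda_\pm}^a\frac{\sqrt{(x-1-\gamma)^2-4\gamma}}{2x}\,dx\right|.\tag{2}$$

**Theorem A, cf. [9]–[11].** *Let $X$ be $m\times k$ with independent $N(0,1/m)$ entries, and let $k/m\to\gamma\in(0,1)$. Then*

$$\Pr\{\sigma^2_{\max}(X)\ge a\}=e^{-mI_\gamma(a)+o(m)}\quad(a>\lambda_+),\qquad\Pr\{\sigma^2_{\min}(X)\le a\}=e^{-mI_\gamma(a)+o(m)}\quad(0<a<\lambda_-).$$

**Theorem B, Talagrand [16].** *A random vector $Z\in\mathbb R^m$ can be coupled with $N\sim N(0,\mathbf I)$ so that $\mathbb E\|Z-N\|^2\le2\,\mathrm{KL}(Z\|N)$.*

We also use two inequalities for positive semidefinite matrices [17]:

$$\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|,\qquad\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*.\tag{3}$$

## III. Large deviation theorem for arbitrary matrices

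### A. The lower bound and its sharpness

**Theorem 1.** *Let $\Phi$ be any sequence of matrices satisfying (1), and fix $a>0$.*

1. *If $a<\lambda_+$, then $U^+(a)\to1$. If $a\ge\lambda_+$, then $U^+(a)\ge e^{-mI_\gamma(a)-o(m)}$.*
2. *Suppose that $\Phi$ is regular. If $a>\lambda_-$, then $U^-(a)\to1$. If $a\le\lambda_-$, then $U^-(a)\ge e^{-mI_\gamma(a)-o(m)}$.*
3. *If $\limsup U^+(b)<1$ for some fixed $b$, then $\Phi$ is regular.*

The proof is in Section IV. The next theorem shows that neither exponent can be lowered.

**Theorem 2.** *Assume (1), and let the columns be independent and uniform on the sphere. For fixed $a>\lambda_+$ (upper sign) or $0<a<\lambda_-$ (lower sign), almost surely $m^{-1}\log U^\pm(a)\to-I_\gamma(a)$.*

*Proof.* Write the Gaussian matrix of Theorem A as $X=\Phi_SD$, where $D$ is diagonal and independent of $\Phi_S$. W.h.p. all $D_{ii}^2$ lie in $[1-\epsilon,1+\epsilon]$. Hence, for large $m$,

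$$\mathbb EU^+(a)\le2\Pr\{\sigma^2_{\max}(X)\ge(1-\epsilon)a\},\qquad\mathbb EU^-(a)\le2\Pr\{\sigma^2_{\min}(X)\le(1+\epsilon)a\}.$$

Theorem A, Markov's inequality and Borel–Cantelli give the upper bounds. In particular $U^+(b)\to0$ for $b>\lambda_+$, so $\Phi$ is almost surely regular. Theorem 1 gives the lower bounds. ∎

**Remark 1.** Take $m=2k$, the extreme case allowed in [1]. For a regular matrix, the invertibility condition fails on almost every subset once $a_1>1-2^{-1/2}\approx0.2929$. So the constant $0.29$ is essentially optimal. Below that value, the best failure exponent is exactly $I_{1/2}(a_1^2)$. At $a_1=0.1$ this is about $0.40$, compared with $0.018$ from the Gaussian bound used in [1].

**Remark 2.** The assumption $n/m\to\infty$ cannot be dropped. A union of two orthonormal bases has $U^+(a)=0$ for all $a\ge2$.

### B. Rate analysis for StRIP

Fix $\delta\in(0,1)$ and put $\gamma_0=(\sqrt{1+\delta}-1)^2$. By (2), the ratio $I_\gamma(1+\delta)/\gamma$ decreases strictly from $\infty$ to $0$ on $(0,\gamma_0]$. For $\theta\ge0$, let $\gamma_\theta$ be the point where it equals $\theta$.

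**Theorem 3.** *Let $k\to\infty$ and $n/k\to\infty$. Let $u$ stay bounded away from $1$, with $k^{-1}\log(1/u)\to\theta\in[0,\infty)$. The least $m$ for which some real $m\times n$ matrix with unit-norm columns has $(k,\delta,u)$-StRIP is $(1+o(1))\,k/\gamma_\theta$.*

*Proof.* Fix $\gamma\in(\gamma_\theta,1)$. A matrix with at most $k/\gamma$ rows can be padded with zero rows so that (1) holds. If $\gamma>\gamma_0$, Theorem 1 gives $U^+(1+\delta)\to1$. Otherwise it gives $U^+(1+\delta)\ge e^{-\theta'k}$ for some $\theta'<\theta$. In either case StRIP fails for large $k$.

Now fix $\gamma<\gamma_\theta$. Comparing the integrand of (2) at $1-v$ and $1+v$ shows that $I_\gamma(1-\delta)\ge I_\gamma(1+\delta)>\theta\gamma$. So the matrices of Theorem 2 with $m=\lceil k/\gamma\rceil$ eventually have StRIP. ∎

For example, the value $\delta=\sqrt2-1$ discussed in [1] requires about $27.9k$ rows, even if 99% of the subsets may fail.

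## IV. Proof of the lower bound

### A. Independent selection of columns

Fix a sign and a threshold $a>0$. Call a set $S$ of any size **good** if $G_S\preceq a\mathbf I$ (upper sign) or $G_S\succeq a\mathbf I$ (lower sign), and **bad** otherwise. Subsets of good sets are good.

Put $\rho=\gamma m/n$, so that $\rho\to0$. A **Bernoulli set** contains each index independently with probability $\rho$. In this notation, regularity reads

$$\rho\|\Phi\|^2=O(1),\qquad\rho^2\sum_{i,j}(\phi_i^T\phi_j)^4=o(m).\tag{4}$$

The propositions below do not involve $k$, and hold for every $\gamma\in(0,1)$. We work under the hypothesis that, for a Bernoulli set $S$ and a constant $c>0$,

$$\Pr\{S\text{ is good}\}\ge c.\tag{5}$$

**Proposition 1.** *For the upper sign, (5) implies that $\Phi$ is regular.*

**Proposition 2.** *Let $\Phi$ be regular and assume (5). Then $a\ge\lambda_+$ for the upper sign, and $a\le\lambda_-$ for the lower sign. Moreover, for every $\gamma_1>\gamma$,*

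$$\Pr\{S\text{ is bad},\ |S|\le\gamma_1m\}\ge e^{-mI_\gamma(a)-o(m)}.\tag{6}$$

Proposition 1 is proved in Appendix A, and Proposition 2 in the rest of this section.

*Proof of Theorem 1.* Write $U=U^\pm(a)$. The first two claims are trivial along subsequences with $U\to1$, so suppose $1-U\ge2c$. For $j\le k$, the fraction of bad size-$j$ sets is at most $U$.

Choose $\gamma'<\gamma_1<\gamma$, and use Bernoulli sets with $\gamma'$ in place of $\gamma$. These have at most $k$ elements w.h.p., so (5) holds for large $m$. Proposition 1 gives regularity for the upper sign, which proves the third claim. The left side of (6) is at most $U$. Apply Proposition 2 and let $\gamma'\uparrow\gamma$. ∎

### B. Two consequences of regularity

The first says that a sparse random combination of columns, after smoothing, is close to a Gaussian vector.

**Proposition 3.** *Let $\Phi$ be regular, let $V\subseteq\{1,\dots,n\}$, and fix $\eta>0$. Take independent $\xi_i\sim\mathrm{Bernoulli}(\rho)$, $x_i\sim N(0,\kappa_i)$ and $g\sim N(0,\mathbf I)$, where $1\le\kappa_i\le O(1)$. Put*

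$$Y=\sum_{i\in V}\xi_ix_i\phi_i,\qquad W=Y+\eta g,\qquad\Sigma=\mathrm{Cov}(W).$$

*Then $W$ can be coupled with $N\sim N(0,\mathbf I)$ so that $\mathbb E\|W-\Sigma^{1/2}N\|^2=o(m)$.*

The second says that a certain kind of dependence among the selections leaves the bulk of the spectrum unchanged.

**Definition 2.** A random set $S$ is **admissible** if the following hold.

- The indices split into a bounded number of deterministic blocks, on each of which $S$ is a Bernoulli set.
- The relative entropy of the law of $S\setminus i$ given $i\in S$, with respect to its law given $i\notin S$, is bounded uniformly in $i$ and $m$.

Bernoulli sets are admissible.

**Proposition 4.** *Let $\Phi$ be regular, and let $S,S'$ be independent admissible sets. Let $f$ be continuous on $[0,\infty)$ with $f(x)=o(x)$ as $x\to\infty$. Then $D=f(A_S)-f(A_{S'})$ satisfies*

$$\mathbb E|\mathrm{Tr}\,D|+\rho\sum_i\mathbb E|\phi_i^TD\phi_i|=o(m).$$

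The proofs are in Appendices B and C.

### C. Self-consistent equations and the spectral edges

Assume the hypotheses of Proposition 2. Nonempty good sets exist, so $a\ge1$ for the upper sign and $a\le1$ for the lower sign. Fix $z>a$ or $0<z<a$, respectively, and put $w_0=1/(z-1)$. For $w$ between $0$ and $w_0$, every good set satisfies

$$J=J_w(S):=(1+w)\mathbf I-wG_S\succeq c_0\mathbf I,\qquad c_0=\frac{z-a}{z-1}>0.\tag{7}$$

Let $\mathbb E^*$ denote expectation for a Bernoulli set conditioned to be good.

**Proposition 5.** *There are deterministic numbers $\kappa_i(w)\in[1,1/c_0]$ and symmetric $m\times m$ matrices $\Lambda(w)$ with the following properties. They are Lipschitz in $w$, uniformly in $i$ and $m$. The spectrum of $\Lambda(w)$ lies in a fixed compact subset of $(0,\infty)$. Also $\kappa_i(0)=1$ and $\Lambda(0)=\mathbf I$. Put*

$$C=\rho\sum_i\kappa_i\phi_i\phi_i^T,\qquad\tau=\frac wm\mathrm{Tr}(C\Lambda).$$

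*Then for each fixed $w$, up to errors $o(m)$,*

$$(1+w)\mathrm{Tr}\,C=(\gamma+\tau)m,\qquad\mathrm{Tr}\,\Lambda=(1+\tau)m,\qquad\mathrm{Tr}\,\Lambda^{-1}=m-w\,\mathrm{Tr}\,C,\tag{8}$$

$$\mathbb E^*\log\det J+\rho\sum_i\log\kappa_i=\mathrm{Tr}\,\psi(\Lambda).\tag{9}$$

The proof is in Appendix D.

It suffices to prove Proposition 2 along subsequences where $\tau(w_0)$ converges. Call the limit $\tau_1$, and note that $w_0\tau_1\ge0$. Insert (8) into the inequality $\mathrm{Tr}\,\Lambda\cdot\mathrm{Tr}\,\Lambda^{-1}\ge m^2$. Since $w_0/(1+w_0)=1/z$, this gives

$$(1+\tau_1)(\gamma+\tau_1)\le z\tau_1.\tag{10}$$

Thus $\tau_1\ne0$. For the upper sign, (10) gives $z\ge1+\gamma+\tau_1+\gamma/\tau_1\ge\lambda_+$. For the lower sign $\tau_1<0$, and we get $z\le\lambda_-$. Letting $z\to a$ proves the first claim of Proposition 2.

Our fixed $z$ therefore lies strictly outside $[\lambda_-,\lambda_+]$. The equation $(1+x)(\gamma+x)=zx$ has two real roots with product $\gamma$. Let $\tau_0$ be the one of smaller modulus. By (10), $\tau_1$ has the sign of $\tau_0$ and $|\tau_1|\ge|\tau_0|$. For the lower sign, the equation shows that $\tau_0<-\gamma$.

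For $s\ge0$ with $\tau_0s<1$, define

$$r(s)=\frac{\tau_0s}{1-\tau_0s},\qquad\beta(s)=\gamma\psi(1+s)+\psi(1+r(s))-\tau_0s\,r(s).$$

We claim that

$$\max_s\beta(s)=2I_\gamma(z).\tag{11}$$

Indeed, $\beta(s)=\gamma\psi(1+s)-\psi(1-\tau_0s)$, so

$$\beta'(s)=\frac{\tau_0(\tau_0+\gamma)\,s\,(s_*-s)}{(1+s)(1-\tau_0s)},\qquad s_*=\frac{\gamma-\tau_0^2}{\tau_0(\tau_0+\gamma)}.$$

The maximum is at $s_*$, and it vanishes when $z=\lambda_\pm$. We have $\partial\beta/\partial\tau_0=-s\,r(s)$ and $dz/d\tau_0=1-\gamma/\tau_0^2$. Hence

$$\frac{d\beta(s_*)}{dz}=\frac{\gamma/\tau_0-\tau_0}z=\pm\frac{\sqrt{(z-1-\gamma)^2-4\gamma}}z,$$

which proves (11).

### D. Change of measure

We construct a finite sequence of laws for $S$. The first is the Bernoulli law, and under the last $S$ is bad w.h.p. Consecutive laws differ on only one small block of columns. At a step where a good set turns bad, (7) lets us bound the cost of the change of measure.

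*1) The path.* Choose $s_1>0$ with $\tau_0s_1<1$ and $\tau_0r(s_1)>\gamma$. For $\tau_0>0$, take $s_1$ near $1/\tau_0$. For $\tau_0<-\gamma$, take $s_1$ large. Define

$$(w,s)=(tw_0,\,0)\quad(0\le t\le1),\qquad(w,s)=(w_0,\,(t-1)s_1)\quad(1\le t\le2).$$

Regard $r=r(s)$, $\kappa_i$, $C$, $\Lambda$ and $\tau$ as functions of $t$. Put $\Delta(t)=(1+r)\Lambda-\mathbf I$.

*2) The blocks.* Fix a large integer $B$, set $\eta=B^{-2}$, and restrict $t$ to multiples of $1/B$. In this subsection, constants in $O(\cdot)$ do not depend on $B$. We write $X\approx X'$ for $|X-X'|=O(m/\sqrt B)$.

There is a partition $V_1,\dots,V_B$ of the indices such that, for all $b$ and $t$,

$$\Big\|\rho\sum_{i\in V_b}\kappa_i(t)\phi_i\phi_i^T-C(t)/B\Big\|_*=o(m).$$

Indeed, for a uniformly random partition the expected squared Frobenius norm is $O(\rho^2n)=o(m)$.

Apply Proposition 3 to $V_b$ with variances $\kappa_i(t)$. Let $P_{b,t}$ be the joint law of $(\xi_i,x_i)_{i\in V_b}$, $Y_b$, $W_b$ and $N_b$. Here $N_b$ is generated from $W_b$ using fresh randomness. By (3), w.h.p.

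$$\|Y_b-B^{-1/2}C(t)^{1/2}N_b\|\le3\eta\sqrt m.\tag{12}$$

*3) The laws.* Move $\mathbf t=(t_1,\dots,t_B)$ from $(0,\dots,0)$ to $(2,\dots,2)$ by increasing its coordinates cyclically by $1/B$. This takes $2B^2$ steps, and any two coordinates always differ by at most $1/B$.

Let $P_{\mathbf t}=\bigotimes_bP_{b,t_b}$ and $S=\{i:\xi_i=1\}$. Define a $Bm\times Bm$ matrix $\Gamma$ by its blocks:

$$\Gamma_{bb}=\mathbf I,\qquad\Gamma_{bb'}=\frac{\Delta(t_b)+\Delta(t_{b'})}{2B}\quad(b\ne b').$$

From now on, quantities without an argument are evaluated at $t_1$. The matrix $\Gamma^0=\mathbf I+B^{-1}\mathbf 1\mathbf 1^T\otimes\Delta$ is orthogonally similar to $(1+r)\Lambda\oplus\mathbf I$. By the Lipschitz bounds,

$$\|\Gamma-\Gamma^0\|=O(1/B),\qquad\|\Gamma-\Gamma^0\|_F^2=O(m/B).\tag{13}$$

So for large $B$, the spectrum of $\Gamma$ lies in a fixed compact subset of $(0,\infty)$.

Define $Q_{\mathbf t}$ as follows. Draw $(N_1,\dots,N_B)\sim N(0,\Gamma)$. Then draw the other variables of each block independently from $P_{b,t_b}$ conditioned on $N_b$. Since $\Gamma_{bb}=\mathbf I$, each block keeps the marginal law $P_{b,t_b}$.

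The set $S$ is admissible under $Q_{\mathbf t}$. The first requirement is clear. For the second, the other blocks depend on the selections in $V_b$ only through $W_b$. Changing $\xi_i$ from $0$ to $1$ shifts the conditional Gaussian law of $W_b$ by $x_i\phi_i$. By data processing, the relative entropy in Definition 2 is at most $\mathbb Ex_i^2/(2\eta^2)$.

*4) Typical values.* Write $x=(x_i)_{i\in S}$, and let $\hat\kappa_i=\kappa_i(t_b)$ for $i\in V_b$. Chebyshev's inequality within each block shows that, w.h.p. under $Q_{\mathbf t}$,

$$|S|\approx\gamma m,\quad\sum_{i\in S}\frac{x_i^2}{\hat\kappa_i}\approx\gamma m,\quad\sum_{i\in S}\log\hat\kappa_i\approx\rho\sum_i\log\kappa_i,\quad\|x\|^2\approx\mathrm{Tr}\,C.\tag{14}$$

By (12), $\Phi_Sx$ is within $O(\sqrt m/B)$ of the Gaussian vector $B^{-1/2}\sum_bC(t_b)^{1/2}N_b$. By (3) and (13), the covariance of this vector is within $O(B^{-1/2})$ of $(1+r)C^{1/2}\Lambda C^{1/2}$ in operator norm. Hence $w\|\Phi_Sx\|^2\approx(1+r)\tau m$. With (8), we obtain w.h.p.

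$$x^TJx\approx(\gamma-\tau r)m.\tag{15}$$

For good $S$ we have $\log\det J=\mathrm{Tr}f(A_S)+(|S|-m)f(0)$, where $f(y)=\log\max(c_0,1+w-wy)$. Apply Proposition 4 with a Bernoulli set $S'$, and condition on $S'$ being good. By (9) and (14), w.h.p. either $S$ is bad or

$$\log\det J+\sum_{i\in S}\log\hat\kappa_i\approx\mathrm{Tr}\,\psi(\Lambda).\tag{16}$$

Finally, $dQ_{\mathbf t}/dP_{\mathbf t}$ is the density of $N(0,\Gamma)$ relative to $N(0,\mathbf I)$. Under $Q_{\mathbf t}$, its logarithm has mean $\frac12\mathrm{Tr}\,\psi(\Gamma)$ and fluctuations $o(m)$. On the relevant range $|\psi'(y)|=O(|y-1|)$, and $\|\Gamma^0-\mathbf I\|_F=O(\sqrt m)$. So (13) gives $\mathrm{Tr}\,\psi(\Gamma)\approx\mathrm{Tr}\,\psi((1+r)\Lambda)$. By (8), w.h.p.

$$2\log\frac{dQ_{\mathbf t}}{dP_{\mathbf t}}\approx\mathrm{Tr}\,\psi(\Lambda)+m\big[\psi(1+r)+\tau r\big].\tag{17}$$

*5) The transition.* At the start $\Gamma=\mathbf I$, so $S$ is good with probability at least $c$. At the end $\tau r\to\tau_1r\ge\tau_0r>\gamma$. For large $B$, (15) then gives $x^TJx<0$, so $S$ is bad w.h.p. by (7). Therefore some step $\mathbf t\to\mathbf t'$ lowers the probability of being good by at least $c/(4B^2)$. Let $b$ be the coordinate changed in that step.

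The laws $Q_{\mathbf t}$ and $Q_{\mathbf t'}$ agree on the blocks other than $b$. Sample from $Q_{\mathbf t}$. Then draw a second copy of block $b$ from its $Q_{\mathbf t'}$-conditional law given the other blocks. Call the joint law $\tilde Q$, and let $S'$ be the set formed with the second copy. Then

$$\tilde Q\{S\text{ good},\ S'\text{ bad}\}\ge c/(4B^2).$$

Put $\tilde P=P_{\mathbf t}\otimes P_{b,t'_b}$. The density $d\tilde Q/d\tilde P$ is $dQ_{\mathbf t}/dP_{\mathbf t}$ times the Gaussian conditional density ratio of the new $N_b$. The off-diagonal part of a block row of $\Gamma$ has norm $O(B^{-1/2})$. So the logarithm of this extra factor has mean $O(m/B)$ and fluctuations $o(m)$. Thus (17) also holds for $d\tilde Q/d\tilde P$.

Let $\mathcal E$ be the event that $S$ is good, $S'$ is bad, $|S'|\le\gamma_1m$, and (14)–(17) hold, the last for $d\tilde Q/d\tilde P$. For large $m$, we have $\tilde Q(\mathcal E)\ge c/(8B^2)$.

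*6) The cost.* Under $\tilde P$, the set $S'$ is a Bernoulli set. Given $S$ and $S'$, the vector $x$ has density

$$(2\pi)^{-|S|/2}\exp\Big(-\frac12\sum_{i\in S}\big(\log\hat\kappa_i+x_i^2/\hat\kappa_i\big)\Big).$$

On $\mathcal E$, (14) and (15) give

$$\sum_{i\in S}x_i^2/\hat\kappa_i\approx(1+s)\,x^TJx+\gamma m-(1+s)(\gamma-\tau r)m.$$

Substitute this into the density and integrate over all $x$, which is possible by (7). Using (16), we find

$$2\log\tilde P(\mathcal E\mid S,S')\le-\mathrm{Tr}\,\psi(\Lambda)+m\big[\gamma\psi(1+s)-(1+s)\tau r\big]+O(m/\sqrt B).$$

Let $\pi_m$ be the left side of (6). Combining the last bound with (17) yields

$$\frac c{8B^2}\le\pi_m\exp\Big(\frac m2\big[\gamma\psi(1+s)+\psi(1+r)-\tau sr\big]+O(m/\sqrt B)\Big).$$

If $t_1\le1$, the bracket is zero. Otherwise $\tau sr\ge\tau_0sr-o(1)$, so by (11) the bracket is at most $2I_\gamma(z)+o(1)$. Let $m\to\infty$, then $B\to\infty$, and then $z\to a$. This proves (6) and completes the proof of Proposition 2. ∎

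## V. Conclusion

Under (1), neither dependence among the columns nor deliberate design improves on the Gaussian StRIP exponent. For regular matrices the same is true of the invertibility condition of [1].

Three questions remain. The first is whether the bound for $\sigma_{\min}$ holds without regularity. The second is the optimal exponent when $n/m$ stays bounded, where [6], [7] suggest random tight frames as candidates. The third is the regime $k/m\to0$.

## Appendix

### A. Proof of Proposition 1

Let $v$ be a top left singular vector of $\Phi$. Then $v^TA_Sv$ has mean $\mu=\rho\|\Phi\|^2$ and variance at most $\mu$. If $\mu>a$, Chebyshev's inequality and (5) give $c\le\mu/(\mu-a)^2$. Hence $\mu=O(1)$.

Fix $\epsilon>0$ and let $\mathcal N_i=\{j:|\phi_i^T\phi_j|>\epsilon\}$. Then $\rho|\mathcal N_i|\le\mu/\epsilon^2$. Call $i$ *heavy* if $\rho|\mathcal N_i|\ge\epsilon$.

Suppose that a positive fraction of the indices are heavy along a subsequence. If $V$ is a union of boundedly many sets $\mathcal N_j$, then

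$$\sum_i\rho|\mathcal N_i\cap V|=\sum_{j\in V}\rho|\mathcal N_j|=O(1/\rho)=o(n).$$

So some heavy $i$ has $\rho|\mathcal N_i\setminus V|\ge\epsilon/2$. For any fixed $\ell$, we can therefore choose $\ell$ disjoint sets, each inside some $\mathcal N_i$ and each of size at least $\epsilon/(2\rho)$.

Since $\rho\to0$, each of these contains more than $a/\epsilon^2$ elements of $S$ with probability at least some $c'=c'(a,\epsilon)>0$. These events are independent, and each forces $\phi_i^TA_S\phi_i>a$ for some $i$. Thus $c\le(1-c')^\ell$ for every $\ell$, a contradiction.

So only $o(n)$ indices are heavy, and

$$\rho^2\sum_{i,j}(\phi_i^T\phi_j)^4\le\epsilon^2\mu\rho n+\rho^2\sum_i|\mathcal N_i|\le(\epsilon^2\mu+\epsilon)\gamma m+o(m).$$

Let $\epsilon\to0$. ∎

### B. Proof of Proposition 3

We show that $\mathrm{KL}(W\|N(0,\Sigma))=o(m)$. Since $\|\Sigma\|=O(1)$, Theorem B applied to $\Sigma^{-1/2}W$ then finishes the proof. The one-column estimate below is the capacity per unit cost argument of [18].

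Number $V$ as $1,\dots,|V|$. Let $W_i=\eta g+\sum_{j\le i}\xi_jx_j\phi_j$, with covariance $\Sigma_i$. Put $v_i=\Sigma_{i-1}^{-1}\phi_i$ and $q_i=\phi_i^Tv_i$. The $q_i$ are bounded away from $0$ and $\infty$.

Let $\iota_i\ge0$ be the mutual information between $\xi_ix_i$ and $W_i$. It equals the difference of the differential entropies of $W_i$ and $W_{i-1}$. Hence

$$\mathrm{KL}(W\|N(0,\Sigma))=\sum_{i\in V}\Big[\tfrac12\log(1+\rho\kappa_iq_i)-\iota_i\Big].\tag{18}$$

The Sherman–Morrison formula gives

$$\sum_i\frac{\rho\kappa_i}{1+\rho\kappa_iq_i}v_iv_i^T=\Sigma_0^{-1}-\Sigma^{-1}\preceq\eta^{-2}\mathbf I.$$

Therefore the tensor $T'=\rho\sum_iv_i^{\otimes4}$ has $\|T'\|^2=\rho^2\sum_{i,j}(v_i^Tv_j)^4=O(m)$. By (4), the tensor $T=\rho\sum_j\phi_j^{\otimes4}$ has $\|T\|^2=o(m)$. Setting $\epsilon_i=\rho\sum_j(v_i^T\phi_j)^4$, we get $\rho\sum_i\epsilon_i=\langle T',T\rangle=o(m)$. So $\epsilon_i\to0$ uniformly outside a set of $o(n)$ exceptional indices.

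Take any sequence of non-exceptional indices along which $\kappa_iq_i$ converges, say to $\sigma^2$. By Lyapunov's central limit theorem, $Z_i=v_i^TW_{i-1}/\sqrt{q_i}$ converges in law to $N(0,1)$. The law $\nu_i$ of $v_i^TW_i/\sqrt{q_i}=Z_i+\sqrt{q_i}\,\xi_ix_i$ has the same limit, because $\rho\to0$.

Apply data processing and keep only the terms with $\xi_i=1$. With $\varphi$ the standard normal density,

$$\iota_i\ge\rho\int\mathrm{KL}\big(Z_i+\sqrt{\kappa_iq_i}\,y\;\big\|\;\nu_i\big)\,\varphi(y)\,dy.$$

Lower semicontinuity of relative entropy and Fatou's lemma give $\liminf\iota_i/\rho\ge\sigma^2/2$. So the non-exceptional terms of (18) are uniformly at most $o(\rho)$. The exceptional terms are at most $O(\rho)$. The sum is $o(m)$. ∎

### C. Proof of Proposition 4

Let $H_{ij}=(\phi_i^T\phi_j)^2$, and let $\mathcal T$ map a matrix $M$ to the vector $(\phi_i^TM\phi_i)_i$. Then $\mathcal T\mathcal T^*=H$. By (4), $\|\rho H\|=O(1)$ and $\|\rho H\|_F^2=o(m)$. With $T$ as in Appendix B, every complex matrix $M$ satisfies

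$$\rho^2\sum_{i,j}|\phi_i^TM\phi_j|^4=\big|\langle T,(M^{\otimes2}\otimes\bar M^{\otimes2})T\rangle\big|\le\|M\|^4\|T\|^2=\|M\|^4\,o(m).\tag{19}$$

*Step 1: an averaging estimate.* Let $M_1(S),M_2(S)$ be complex matrices such that $\|M_j(S)\|$ and $\|M_j(S)-M_j(S\setminus i)\|_F$ are uniformly bounded. Put $u(S)=(\mathcal TM_1(S),\mathcal TM_2(S))$, so that $u_i(S)\in\mathbb C^2$. For bounded Lipschitz $F$ and admissible $S$, we claim that

$$\mathbb E\Big|\sum_{i\in S}F(u_i(S\setminus i))-\rho\sum_iF(u_i(S))\Big|=o(m),\tag{20}$$

uniformly over $M_1,M_2$ with the given bounds. The reason is that $u(S)$ stays near a subspace of dimension $o(m)$, as in the low-complexity arguments of [19].

Write $\|\rho H\|_F^2=\epsilon^3m$, so that $\epsilon\to0$. Let $\Pi$ project onto the eigenvectors of $\rho H$ with eigenvalue above $\epsilon$. Its rank is at most $\epsilon m$. The vector $v=\Pi u$ satisfies $\rho\|u-v\|^2=O(\epsilon m)$, so $\rho\sum_i|u_i-v_i|=o(m)$. We may therefore replace $u$ by $v$ in the second sum of (20).

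For the first sum, let $h_i=\min(1,|u_i-v_i|)$, evaluated at $S\setminus i$. Admissibility and the variational formula for relative entropy give, for any $\alpha\ge1$,

$$\mathbb E[h_i\mid i\in S]\le O(1/\alpha)+e^\alpha\,\mathbb E[h_i\mid i\notin S].$$

Multiply by $\rho$, sum over $i$, and let $\alpha\to\infty$ after $m$. This shows that $u$ may be replaced by $v$ in the first sum too.

Next, $|v_i(S)-v_i(S\setminus i)|=O(\sqrt{\Pi_{ii}/\rho})$. So replacing $v_i(S\setminus i)$ by $v_i(S)$ costs $O(\sqrt{\rho n\,\mathrm{Tr}\,\Pi})=o(m)$ in expectation.

It remains to bound $\mathbb E\sup_v|\sum_i(\xi_i-\rho)F(v_i)|$, where $\xi_i=\mathbb 1\{i\in S\}$. The supremum is over $v$ with components in the range of $\Pi$ and $\|v\|=O(\sqrt n)$. We may treat one block at a time, and assume that $F$ is real with $F(0)=0$. Gaussian symmetrization, followed by the Sudakov–Fernique inequality conditionally on $\xi$ [20], bounds this expectation by

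$$O(\sqrt n)\;\mathbb E\big\|\Pi\,(\xi_ig_i)_i\big\|=O\big(\sqrt{n\rho\,\mathrm{Tr}\,\Pi}\big)=o(m).$$

Here the $g_i$ are independent standard Gaussians. This proves (20).

*Step 2: resolvents.* Fix $\zeta\in\mathbb C$ with $y=|\mathrm{Im}\,\zeta|\ge2$. Put $R=(\zeta\mathbf I-A_S)^{-1}$ and $p_i=\phi_i^TR\phi_i$. Define $R',p_i'$ in the same way from $S'$, and let $e_i=p_i-p_i'$. Take either $X=\mathbf I$ or $X=\rho\sum_j\bar e_j\phi_j\phi_j^T$. The resolvent identity gives

$$\mathrm{Tr}\,X(R-R')=\sum_{i\in S}\phi_i^TR'XR\phi_i-\sum_{i\in S'}\phi_i^TR'XR\phi_i.\tag{21}$$

Condition on $S'$, and let a superscript $(i)$ denote removal of $i$ from $S$. For $i\in S$, Sherman–Morrison gives

$$R\phi_i=\frac{R^{(i)}\phi_i}{1-p_i^{(i)}},\qquad|p_j-p_j^{(i)}|\le2|\phi_j^TR\phi_i|^2.$$

Hence $\|X-X^{(i)}\|_F=O(1)$. By Hölder's inequality,

$$|\phi_i^TR'(X-X^{(i)})R\phi_i|\le2\rho\sum_j|\phi_j^TR\phi_i|^3|\phi_i^TR'\phi_j|=O\Big(\big(\rho\sum_j|\phi_i^TR'\phi_j|^4\big)^{1/4}\Big).$$

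By (19), these errors have expected sum $o(m)$ over $i\in S$.

So (20) applies to the first sum in (21). Take $M_1=R'XR$ and $M_2=R$, and let $F(u_1,u_2)$ equal $u_1/(1-u_2)$ on the relevant bounded range. The second sum is treated symmetrically. Up to an error of expected size $o(m)$,

$$\mathrm{Tr}\,X(R-R')=\rho\sum_i\frac{e_i\,\phi_i^TR'XR\phi_i}{(1-p_i)(1-p_i')}=O\big(y^{-2}\sqrt\rho\,\|e\|\,\|X\|_F\big).$$

The last implied constant does not depend on $y$. For the second choice of $X$, the left side is $\rho\|e\|^2$, and $\|X\|_F=O(\sqrt\rho\,\|e\|)$. So for all $y$ above some constant $y_0$, we get $\rho\,\mathbb E\|e\|^2=o(m)$. The choice $X=\mathbf I$ then gives $\mathbb E|\mathrm{Tr}(R-R')|=o(m)$.

*Step 3: general $f$.* The functions $1/(\zeta-x)$ with $|\mathrm{Im}\,\zeta|>y_0$ span a dense subspace of $C_0(\mathbb R)$, because a finite measure is determined by its Stieltjes transform on that region. So the proposition holds for compactly supported $f$. A general $f$ differs from such a function by at most $\epsilon x$, for any $\epsilon>0$. Since $\mathrm{Tr}\,A_S=|S|$, the difference contributes $O(\epsilon m)$. ∎

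### D. Proof of Proposition 5

For good $S$, put $K=J^{-1}$ and $L(S)=\mathbf I+w\Phi_SK\Phi_S^T$. For $i\in S$, block inversion gives

$$\frac1{K_{ii}}=1+w-w\,\phi_i^TL(S\setminus i)\phi_i,\qquad L(S)=\mathbf I+w\sum_{j\in S}K_{jj}\phi_j\phi_j^TL(S\setminus j).\tag{22}$$

Since $J_{ii}=1$, we have $1\le K_{ii}\le1/c_0$. The identity $wG_SK=(1+w)K-\mathbf I$ shows that $L$ and $w\,\partial_wL=w\Phi_SK^2\Phi_S^T$ are bounded. By (22), $\partial_wK_{ii}$ is bounded too. Define

$$\kappa_i=\mathbb E^*[K_{ii}\mid i\in S],\qquad\bar L=\mathbb E^*L.$$

Set $\Lambda=\bar L$ for the upper sign, and $\Lambda=(\mathbf I-wC)^{-1}$ for the lower sign. In the first case $L\succeq\mathbf I$ and $\|G_S\|\le a$. In the second case $w\le0$ and $\|C\|=O(1)$. The asserted spectral and Lipschitz bounds follow in both cases.

*Approximate equations.* Let $\chi_i(S)$ indicate that $i\notin S$ and $S\cup i$ is good. Good sets are closed under taking subsets, so for any functions $h_i$,

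$$\mathbb E^*\sum_{i\in S}h_i(S\setminus i)=\frac\rho{1-\rho}\,\mathbb E^*\sum_i\chi_i(S)h_i(S).\tag{23}$$

By (5), $\mathbb E^*|S|=\gamma m+o(m)$. Taking $h_i=1$ shows that $\mathbb E^*\chi_i\to1$ for all but $o(n)$ indices.

On good sets, $L$ is a fixed bounded continuous function of $A_S$. Apply Proposition 4 to two Bernoulli sets, and condition on both being good. This gives $\mathbb E^*|\phi_i^T(L-\bar L)\phi_i|\to0$ for all but $o(n)$ indices. For the indices with both properties, (22) shows that $K_{ii}(S\cup i)-\kappa_i\to0$ in probability. It also shows that

$$\rho\sum_i\big|\kappa_i^{-1}-1-w+w\,\phi_i^T\bar L\phi_i\big|=o(m).\tag{24}$$

Now apply (23) to the second identity in (22). We obtain $\|(\mathbf I-wC)\bar L-\mathbf I\|_*=o(m)$. For either sign, it follows that

$$\|\Lambda-\bar L\|_*=o(m),\qquad\|\Lambda^{-1}-\mathbf I+wC\|_*=o(m).\tag{25}$$

In particular, (24) holds with $\Lambda$ in place of $\bar L$. Weighting its terms by $\kappa_i$ gives the first identity in (8). The other two follow from (25).

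*The determinant.* Put

$$\mathcal F(w)=\rho\sum_i\big[\log\kappa_i+1-(1+w)\kappa_i\big]+w\,\mathrm{Tr}(C\Lambda)-\mathrm{Tr}\,\psi(\Lambda).$$

By (24) and (25), the terms of $\mathcal F'(w)$ that contain derivatives of $\kappa_i$ or $\Lambda$ sum to $o(m)$. So for fixed $w\ne0$, (8) gives

$$\mathcal F'(w)=\mathrm{Tr}(C\Lambda)-\mathrm{Tr}\,C+o(m)=\frac{\mathrm{Tr}\,C-\gamma m}w+o(m).$$

On the other hand, by (23),

$$-\frac d{dw}\mathbb E^*\log\det J=\frac{\mathbb E^*(\mathrm{Tr}\,K-|S|)}w=\frac{\mathrm{Tr}\,C-\gamma m}w+o(m).$$

Both derivatives are $O(m)$ uniformly in $w$, and both functions vanish at $w=0$. Dominated convergence gives $\mathcal F(w)=-\mathbb E^*\log\det J+o(m)$. By (8), $\mathcal F(w)=\rho\sum_i\log\kappa_i-\mathrm{Tr}\,\psi(\Lambda)+o(m)$. This proves (9). ∎
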